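# MINIMAX PROPERTIES OF SAMPLE SOLUTIONS IN STOCHASTIC PROGRAMMING WITH NONUNIQUE LAGRANGE MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

We ask how much is lost by solving the sample version of a stochastic program whose Lagrange multipliers need not be unique. The loss is the optimality gap, and the criterion is the local asymptotic maximal risk. The constraints are smooth and deterministic. We assume the Mangasarian–Fromovitz condition, a strong second-order condition and a gradient covariance that is nonsingular on the span of the critical cone. Let $d$ be the dimension of that cone. The sample solution is locally asymptotically minimax if $d\le2$ or if the multiplier is unique. For every $d\ge3$ it fails to be so in some convex program with three active constraints. Its maximal risk is always less than twice the minimax risk, and the supremum of the ratio in dimension $d$ is $2-(1+o(1))(2\log d/d)^{1/2}$.

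*AMS subject classifications.* 62C20, 62F12, 90C15.

*Key words and phrases.* Stochastic programming, $M$-estimators, local asymptotic minimaxity, Lagrange multipliers, critical cone, optimality gap.

## 1. Introduction

Let $z_1,\dots,z_n$ be independent observations from a distribution $P$, and let $S\subset\mathbb R^k$. The solution $v_0$ of

$$(\mathcal P_0)\qquad \text{minimize } \varphi(v)=E\{f(z,v)\}\ \text{ over } v\in S$$

is usually estimated by a measurable solution $\bar v_n$ of

$$(\mathcal P_n)\qquad \text{minimize } \psi_n(v)=n^{-1}\sum_{i=1}^n f(z_i,v)\ \text{ over } v\in S.$$

Shapiro (1989) found the limit distribution of $n^{1/2}(\bar v_n-v_0)$ without assuming that the Lagrange multiplier of $(\mathcal P_0)$ is unique. Each multiplier supplies its own Hessian of the Lagrangian, and the limit is governed by the maximum $q$ of the corresponding quadratic forms. Thus the sample both displaces the solution and selects the Hessian that controls the displacement. Our question is whether this second use of the data has a cost, and how large the cost can be.

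Let $\mathcal Q_n(c)$ be the set of probability measures $Q$ with $dQ/dP=1+n^{-1/2}a$ and $E\{a^2\}\le c^2$. Put

$$\varphi_Q(v)=E_Q\{f(z,v)-f(z,v_0)\},\qquad \operatorname{gap}_Q(v)=\varphi_Q(v)-\min_S\varphi_Q .$$

The *local maximal risk* of a sequence of $S$-valued estimators $\hat v_n$ is

$$\rho(\hat v)=\sup_{b,c>0}\ \limsup_{n\to\infty}\ \sup_{Q\in\mathcal Q_n(c)}E_Q\min\{b,\ n\operatorname{gap}_Q(\hat v_n)\}.\tag{1.1}$$

Write $\bar\rho=\rho(\bar v)$ and $\rho_*=\inf_{\hat v}\rho(\hat v)$. As usual in local minimax theory, the competitors may depend on $P$ but not on $Q$. We call $\bar v_n$ *locally asymptotically minimax* if $\bar\rho=\rho_*$.

Optimality of $\bar v_n$ is known when the solution depends smoothly on the problem. Duchi and Ruan (2021) proved it, for losses depending on the estimation error, under strict complementarity with linearly independent or affine constraints. Davis, Drusvyatskiy and Jiang (2024) extended this to variational inclusions with a smooth solution map. Lam (2021) gave an optimality result for the gap, also under smoothness.

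The closest work is Yang and Yuan (2026), on linear objectives over compact convex sets. They express the local minimax gap as the value of a Gaussian problem. They show that $\bar v_n$ attains the sharp constant when the support function is twice continuously differentiable. For more general sets they show that, under Gaussian sampling, it attains the minimax *rate*, with constants depending on the problem. Their examples of suboptimality come from rare tail events, which the truncation in (1.1) removes. Those of Jiang and Pananjady (2026) concern finite samples. Plug-in rules for directionally differentiable functionals are also known to be improvable under other criteria [Song (2014); Christensen, Moon and Schorfheide (2022)].

Here we compare the constants $\bar\rho$ and $\rho_*$ without smoothness of the solution map. Under the conditions of Section 2, they coincide when the critical cone has dimension at most two and can differ from dimension three on. Their ratio is less than 2, and 2 cannot be replaced by a smaller number. The threshold recalls the inadmissibility phenomenon of Stein (1956), studied for stochastic programs by Davarnia and Cornuéjols (2017) and Basu, Nguyen and Sun (2021). In Stein's problem, however, the usual estimator remains minimax, whereas here minimaxity itself is lost.

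Section 2 lists the assumptions and passes, by standard methods, to a Gaussian problem. Section 3 contains the main results and their proofs. Section 4 gives some consequences.

A prime denotes transposition and $\Delta$ the Laplacian. Unless stated otherwise, $Z$ is $N(0,I_d)$. The density of $t^{1/2}Z$ is $p_t$, and $\bar p=\int_0^1p_t\,dt$.

## 2. Regularity conditions and the limit problem

The following assumptions are in force throughout.

ASSUMPTION A.1. The set $S$ is compact. For $v,w$ in an open set containing $S$, the function $f(\cdot,v)$ is integrable and $|f(z,v)-f(z,w)|\le M(z)\|v-w\|$, where $E\{M^2\}<\infty$.

ASSUMPTION A.2. The solution $v_0$ is unique, and $f(z,\cdot)$ is differentiable at $v_0$ for almost every $z$.

ASSUMPTION B.1. Near $v_0$, the set $S$ is given by finitely many constraints $g_i=0$, $i\in I$, and $g_i\le0$, $i\in J$, all active at $v_0$. The functions $\varphi$ and $g_i$ are twice continuously differentiable near $v_0$.

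ASSUMPTION B.2 (Mangasarian–Fromovitz condition). The vectors $\nabla g_i(v_0)$, $i\in I$, are linearly independent, and some $x$ orthogonal to them satisfies $x'\nabla g_i(v_0)<0$ for all $i\in J$.

Let $l(v,\lambda)=\varphi(v)+\sum\lambda_ig_i(v)$. The Lagrange multipliers at $v_0$ form a nonempty polytope $\Lambda_0$, with vertex set $\mathcal E_0$. Put $q(x)=\max_{\lambda\in\mathcal E_0}x'\nabla^2l(v_0,\lambda)x$, and let

$$C=\{x:\ x'\nabla g_i(v_0)=0,\ i\in I;\ \ x'\nabla g_i(v_0)\le0,\ i\in J;\ \ x'\nabla\varphi(v_0)=0\}$$

be the critical cone. Let $d$ be the dimension of its linear span. We suppose that $d\ge1$.

ASSUMPTION C. For each $\lambda\in\mathcal E_0$, the matrix $\nabla^2l(v_0,\lambda)$ is positive definite on the span of $C$.

This is implied by Assumption C.2 of Shapiro (1989).

ASSUMPTION D. The covariance matrix $\Psi$ of $\nabla f(z,v_0)$ is positive definite on the span of $C$.

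Choose a $k\times d$ matrix $B$ whose range is the span of $C$ and which satisfies $B'\Psi B=I_d$. Put $K=\{w:Bw\in C\}$ and $H_\lambda=B'\nabla^2l(v_0,\lambda)B$. Define

$$F(w)=\tfrac12\max_{\lambda\in\mathcal E_0}w'H_\lambda w\quad(w\in K),\qquad F(w)=+\infty\quad(w\notin K).$$

Since $F$ is closed and strongly convex, its conjugate $u(y)=\max_w\{y'w-F(w)\}$ has a Lipschitz gradient, and $\nabla u(y)$ is the maximizer. Both $F$ and $u$ are positively homogeneous of degree two.

In the limit problem one observes $Y=h+Z$, with $h\in\mathbb R^d$ unknown, and chooses $w$ with loss

$$L(h,w)=F(w)-h'w+u(h).$$

A rule $\delta$ has risk $R(h,\delta)=E\{L(h,\delta(Y))\}$. The plug-in rule $\nabla u$ has loss

$$D(h,y)=L(h,\nabla u(y))=u(h)-u(y)-(h-y)'\nabla u(y),$$

and we write $R(h)$ for its risk.

For a prior $\pi$ with finite second moments, put $\hat h=E\{h\mid Y\}$. Then

$$E\{L(h,w)\mid Y\}=L(\hat h,w)+E\{u(h)\mid Y\}-u(\hat h).$$

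Hence the Bayes risk $r(\pi)$ satisfies

$$r(\pi)=E\{u(h)-u(\hat h)\},\qquad \int R\,d\pi-r(\pi)=E\{D(\hat h,Y)\}.\tag{2.1}$$

The next proposition is a reduction of Hájek–Le Cam type. For linear objectives, compare Lemma 3.1 and Theorem 3.3 of Yang and Yuan (2026).

**PROPOSITION 2.1.** *With $\pi$ ranging over finitely supported priors,*

$$\bar\rho=\sup_hR(h),\qquad \rho_*=\inf_\delta\sup_hR(h,\delta)=\sup_\pi r(\pi).$$

PROOF. Put $\Phi_n(x)=n[\varphi(v_0+n^{-1/2}x)-\varphi(v_0)]$ on $S_n=n^{1/2}(S-v_0)$, and $\Phi_n=+\infty$ elsewhere. Put $\Phi=q/2$ on $C$, and $\Phi=+\infty$ elsewhere. Let

$$\zeta_n=n^{-1/2}\sum_{i=1}^n[\nabla f(z_i,v_0)-\nabla\varphi(v_0)],\qquad Y_n=-B'\zeta_n .$$

We use two known facts.

(a) The functions $\Phi_n$ epi-converge to $\Phi$. That is, $\liminf\Phi_n(x_n)\ge\Phi(x)$ whenever $x_n\to x$, and $\Phi_n(x_n)\to\Phi(x)$ for some such sequence. Also $\Phi_n(x)\ge\varepsilon\|x\|^2$ for some $\varepsilon>0$. See Rockafellar and Wets (1998), Theorems 13.14 and 13.24. The growth bound extends to all of $S$ by compactness and the uniqueness of $v_0$.

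(b) Under $P$, the vector $\bar x_n=n^{1/2}(\bar v_n-v_0)$ is $O_p(1)$. Moreover, uniformly over bounded $x\in S_n$,

$$n[\psi_n(v_0+n^{-1/2}x)-\psi_n(v_0)]=\Phi_n(x)+x'\zeta_n+o_p(1).$$

See van der Vaart (1998), Theorem 5.52, the proof of Corollary 5.53, and Lemma 19.31.

Consider $Q_n\in\mathcal Q_n(c)$ with densities $1+n^{-1/2}a_n$. Along a subsequence, $E\{a_n\nabla f(z,v_0)\}$ has a limit $\mu$. Put $h=-B'\mu$. The likelihood ratio of the sample has second moment at most $e^{c^2}$, so (b) also holds under $Q_n$. Expansion of characteristic functions shows that, under $Q_n$, the vector $\zeta_n$ converges in law to $N(\mu,\Psi)$. Thus $Y_n$ converges in law to $Y\sim N(h,I_d)$.

For $x\in S_n$,

$$n\varphi_{Q_n}(v_0+n^{-1/2}x)=\Phi_n(x)+E\{a_nn^{1/2}[f(z,v_0+n^{-1/2}x)-f(z,v_0)]\}.$$

The last term is bounded by a constant times $\|x\|$. By dominated convergence in $L^2(P)$, it equals $\mu'x+o(1)$ uniformly for bounded $x$. By (a), the minimum of the left side tends to $-u(h)$. Therefore

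$$n\operatorname{gap}_{Q_n}(v_0+n^{-1/2}x)=\Phi_n(x)+\mu'x+u(h)+o(1)\tag{2.2}$$

uniformly for bounded $x$. The left side of (2.2) tends to infinity with $\|x\|$, uniformly in $n$.

By (a), (b) and an almost sure representation, $(\bar x_n,\Phi_n(\bar x_n))$ converges in law to $(B\nabla u(Y),F(\nabla u(Y)))$. So $n\operatorname{gap}_{Q_n}(\bar v_n)$ converges in law to $D(h,Y)$. Every $h$ arises in this way: truncate $-h'B'[\nabla f(z,v_0)-\nabla\varphi(v_0)]$ at $\pm n^{1/4}$ and centre it to obtain $a_n$. This proves the formula for $\bar\rho$.

For these particular $Q_n$, the log-likelihood ratio is $h'Y_n-\|h\|^2/2+o_p(1)$. Given estimators $\hat v_n$, take a subsequence along which $(Y_n,n^{1/2}(\hat v_n-v_0))$ converges in law under $P$ to $(Y,X)$, with $X\in\mathbb R^k\cup\{\infty\}$. By Le Cam's third lemma, the limit under $Q_n$ has $Y\sim N(h,I_d)$ and the same conditional law of $X$ given $Y$. Suppose $\rho(\hat v)<\infty$. Then (a), (2.2) and Fatou's lemma show that $X=BW$ with $W\in K$, and that $E_h\{L(h,W)\}\le\rho(\hat v)$ for every $h$. By Jensen's inequality, the rule $E\{W\mid Y\}$ has maximal risk at most $\rho(\hat v)$.

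Conversely, let $\delta$ have finite maximal risk. Put $s=(1+\varepsilon^2)^{1/2}$ and $\delta_\varepsilon(y)=sE\{\delta((y+\varepsilon Z)/s)\}$. This rule is continuous and $K$-valued. Convexity and homogeneity give $R(h,\delta_\varepsilon)\le s^2R(h/s,\delta)$.

For $w\in K$, let $x_n(w)$ be a measurable minimizer of $\|x-Bw\|+|\Phi_n(x)-F(w)|$ over $S_n$. By (a), the minimum tends to zero locally uniformly in $w\in K$. By (2.2), the scaled gap of the estimator $v_0+n^{-1/2}x_n(\delta_\varepsilon(Y_n))$ converges in law to $L(h,\delta_\varepsilon(Y))$. Letting $\varepsilon\to0$ completes the proof of the first formula for $\rho_*$.

Finally, let $t>\sup_\pi r(\pi)$. For a finite parameter set containing $0$, the separating hyperplane theorem gives a rule whose risk is at most $t$ on that set. Such rules form a bounded, closed, convex subset of $L^2(p_1)$, which is weakly compact. By the finite intersection property, some rule has risk at most $t$ everywhere. $\square$

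## 3. Asymptotic results

Call $\lambda\in\mathcal E_0$ *essential* if $F(w)=\frac12w'H_\lambda w$ on a nonempty open subset of $K$. Let $\mathcal E_*$ be the set of essential multipliers, and put

$$\tau=\tfrac12\max_{\lambda\in\mathcal E_*}\operatorname{tr}H_\lambda^{-1},\qquad \gamma_d=2-\int_{\mathbb R^d}\min\{2p_1,\bar p\}.$$

Thus $\tau$ is the largest of the classical risks attached to the individual essential multipliers. It does not depend on the choice of $B$. Notice that $\gamma_d<2$.

**THEOREM 3.1.** *Under Assumptions A–D,*

$$\tau\le\rho_*\le\bar\rho\le\gamma_d\tau<2\tau .$$

**THEOREM 3.2.** *Under Assumptions A–D, the estimator $\bar v_n$ is locally asymptotically minimax if and only if $\bar\rho=\tau$. This holds in each of the following cases:*

*(i) $q$ agrees on $C$ with a quadratic form, as when the multiplier is unique or the constraints are linear;*

*(ii) $d\le2$.*

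Let $\kappa_d$ be the supremum of $\bar\rho/\rho_*$ over all programs that satisfy Assumptions A–D and have a critical cone of dimension $d$. Our lower bounds on $\kappa_d$ use only the convex programs

$$\text{minimize } E\{s-z'w\}\ \text{ over }(w,s)\in\mathbb R^d\times\mathbb R,\qquad \tfrac12w'H_iw\le s\le1,\quad i=1,\dots,N,\tag{3.1}$$

where $z\sim N(0,I_d)$ and the $H_i$ are positive definite. These satisfy all the assumptions. Here $v_0=0$, the set $\Lambda_0$ is the unit simplex, $K=\mathbb R^d$ and $F(w)=\frac12\max_iw'H_iw$.

**THEOREM 3.3.** *We have $\kappa_1=\kappa_2=1$, and $1<\kappa_d<2$ for $d\ge3$. For each $d\ge3$ there is a program (3.1) with $N=3$ and $\bar\rho>\rho_*$. As $d\to\infty$,*

$$\kappa_d=2-(1+o(1))\Big(\frac{2\log d}{d}\Big)^{1/2}.\tag{3.2}$$

The rest of this section is given to the proofs. We begin with three lemmas.

**LEMMA 3.1.** *Let $w=\nabla u(y)$. There is a convex combination $H(y)$ of those $H_\lambda$, $\lambda\in\mathcal E_*$, with $w'H_\lambda w=2F(w)$, such that*

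$$D(h,y)\le\tfrac12(h-y)'H(y)^{-1}(h-y)\quad\text{for all }h.\tag{3.3}$$

*Moreover, $0\le\Delta u\le2\tau$ almost everywhere, and $\Delta u=2\tau$ on a nonempty open cone.*

PROOF. The cone $K$ is the closure of its interior, and the inessential multipliers attain the maximum only on a nowhere dense set. By continuity, the maximum defining $F$ can be restricted to $\mathcal E_*$.

The inclusion $y\in\partial F(w)$ therefore reads $y=Hw+\nu$, where $H$ is a convex combination of the stated kind and $\nu$ is normal to $K$ at $w$. For $x\in K$,

$$F(x)\ge\tfrac12x'Hx\ge F(w)+y'(x-w)+\tfrac12(x-w)'H(x-w).$$

Subtracting from $h'x$ and maximizing over $x$ gives (3.3).

It follows that $0\le\nabla^2u(y)\le H(y)^{-1}$ wherever $\nabla u$ is differentiable. Since $\operatorname{tr}H^{-1}$ is convex in $H$, we obtain $\Delta u\le2\tau$. If $F(w)=\frac12w'H_\lambda w$ on an open cone $O$, then $u(y)=\frac12y'H_\lambda^{-1}y$ on $H_\lambda O$. This proves the last assertion. $\square$

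**LEMMA 3.2.** *For every $h$ and every $s>0$,*

$$E\{u(h+s^{1/2}Z)\}-u(h)=\tfrac12\int_0^sE\{\Delta u(h+t^{1/2}Z)\}\,dt\le s\tau,\tag{3.4}$$

$$R(h)=E\{\Delta u(h+Z)\}-\tfrac12\int_0^1E\{\Delta u(h+t^{1/2}Z)\}\,dt.\tag{3.5}$$

PROOF. Since $\nabla u$ is Lipschitz, the identity of Stein (1981) gives

$$E\{Z'\nabla u(h+t^{1/2}Z)\}=t^{1/2}E\{\Delta u(h+t^{1/2}Z)\}.$$

Differentiating $E\{u(h+t^{1/2}Z)\}$ in $t$ yields (3.4). Then (3.5) follows from

$$R(h)=E\{u(h)-u(h+Z)+Z'\nabla u(h+Z)\}.\qquad\square\tag{3.6}$$

The third lemma will be applied to limits of posterior distributions.

**LEMMA 3.3.** *Let $\tilde u$ be a convex function on $\mathbb R^d$ with Lipschitz gradient and $\nabla\tilde u(0)=0$. Let $\nu$ be a probability measure whose cumulant generating function $\Theta$ is finite everywhere. If*

$$\nabla\tilde u(\nabla\Theta(x))=\nabla\tilde u(x)\quad\text{for all }x,\tag{3.7}$$

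*then $\int\tilde u\,d\nu=E\{\tilde u(Z)\}$.*

PROOF. Let $V$ be the span of the range of $\nabla\tilde u$, and let $\Pi$ be the orthogonal projection onto $V$. Then $\tilde u=\tilde u\circ\Pi$, and we may suppose that $V\ne\{0\}$.

The domain of the conjugate of $\tilde u|_V$ contains $0$ and spans $V$, so it has interior points. The conjugate is differentiable at almost every interior point $w$. For such $w$, the equation $\nabla\tilde u(x)=w$ has exactly one solution in $V$. These solutions do not form a null set of $V$, because the Lipschitz map $\nabla\tilde u$ takes null sets to null sets.

At each such solution, (3.7) gives $\Pi\nabla\Theta(x)=x$. By analyticity this holds throughout $V$. Hence $\Theta(x)=\|x\|^2/2$ on $V$, and the image of $\nu$ under $\Pi$ is standard normal on $V$. $\square$

**PROOF OF THEOREM 3.1.** Take $e$ in the open cone of Lemma 3.1 and the prior $N(te,sI_d)$. Then $\hat h$ is $N(te,s^2(1+s)^{-1}I_d)$. By (2.1), (3.4) and dominated convergence, as $t\to\infty$ the Bayes risk tends to

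$$\tau\Big(s-\frac{s^2}{1+s}\Big)=\frac{\tau s}{1+s}.$$

Letting $s\to\infty$ gives $\rho_*\ge\tau$. On the other hand, (3.5) and Lemma 3.1 give

$$R(h)=\int\Delta u(h+x)\,[p_1(x)-\tfrac12\bar p(x)]\,dx\le\tau\int(2p_1-\bar p)_+=\gamma_d\tau.\qquad\square$$

**PROOF OF THEOREM 3.2.** If $\bar\rho=\tau$, then $\bar\rho=\rho_*$ by Theorem 3.1. In case (i), all essential $H_\lambda$ coincide, and (3.3) gives $R(h)\le\tau$.

For case (ii), put $g=2\tau-\Delta u$ where this is defined, and $g=0$ elsewhere. The function $g$ is nonnegative and constant along rays. With $m(t)=E\{g(h+t^{1/2}Z)\}$, formula (3.5) becomes

$$\tau-R(h)=m(1)-\tfrac12\int_0^1m(t)\,dt .$$

Since $\frac12\int_0^1t^{-1/2}dt=1$, it suffices to show that $t^{1/2}m(t)$ is nondecreasing.

For $d=1$ this holds because $t^{1/2}p_t(x)$ is nondecreasing in $t$. For $d=2$, polar coordinates give

$$t^{1/2}m(t)=(2\pi)^{-1/2}\int_{\|\theta\|=1}g(\theta)\exp\Big\{-\frac{\|h\|^2-(\theta'h)^2}{2t}\Big\}\,E\{(\theta'h+t^{1/2}\xi)_+\}\,d\theta,$$

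where $\xi$ is $N(0,1)$. The exponential is nondecreasing in $t$. So is the expectation, by Jensen's inequality. This proves (ii).

It remains to show that $\bar\rho=\rho_*$ implies $\bar\rho\le\tau$. Choose finitely supported priors $\pi_j$ with $r(\pi_j)\to\bar\rho$, and let $\hat h_j(y)$ be their posterior means. By (2.1),

$$\int R\,d\pi_j\to\bar\rho,\qquad E\{D(\hat h_j(Y),Y)\}\to0 .$$

Let $\nu_{j,y}$ be the posterior law of $h-y$ given $Y=y$, and put $u_y(x)=D(y+x,y)$. Define

$$X_j(y)=\int u_y\,d\nu_{j,y},\qquad U_j(y)=\int e^{\|x\|^2/4}\,d\nu_{j,y}(x),$$

$$T_j(y)=E\min\{1,\ D(\hat h_j(y+Z),y+Z)\}.$$

Under the marginal law of $Y$ for $\pi_j$, we have $E\{X_j(Y)\}\to\bar\rho$ and $E\{U_j(Y)\}=2^{d/2}$. For every $s>0$,

$$E\{T_j(Y)\}\le sE\{D(\hat h_j(Y),Y)\}+\int(p_2-sp_1)_+ ,$$

so $E\{T_j(Y)\}\to0$. Choose positive $\varepsilon_j\to0$ with $E\{T_j(Y)\}/\varepsilon_j\to0$, and fix $\eta>0$. There are points $y_j$ such that

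$$X_j(y_j)-\eta U_j(y_j)-T_j(y_j)/\varepsilon_j\ge\bar\rho-2^{d/2}\eta-o(1).\tag{3.8}$$

By (3.3) and Jensen's inequality, $X_j$ is at most a constant times $\log U_j$. Hence (3.8) implies that $U_j(y_j)$ is bounded and that $T_j(y_j)\to0$.

Pass to a subsequence along which $\nu_{j,y_j}$ converges weakly to some $\nu$, and $u_{y_j}$ converges with its gradient, locally uniformly, to some $\tilde u$. The bound on $U_j(y_j)$ makes functions of exponential growth uniformly integrable. From (3.8) and (3.4), respectively,

$$\int\tilde u\,d\nu\ge\bar\rho-2^{d/2}\eta,\qquad E\{\tilde u(Z)\}\le\tau .$$

By Bayes' formula, $\hat h_j(y_j+x)-y_j$ is the gradient at $x$ of the cumulant generating function of $\nu_{j,y_j}$. It converges to $\nabla\Theta(x)$, where $\Theta$ is the cumulant generating function of $\nu$. Since $T_j(y_j)\to0$,

$$\tilde u(\nabla\Theta(x))-\tilde u(x)-(\nabla\Theta(x)-x)'\nabla\tilde u(x)=0$$

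for almost every $x$, and by continuity for every $x$. Thus $\nabla\Theta(x)$ minimizes the function $y\mapsto\tilde u(y)-y'\nabla\tilde u(x)$, which gives (3.7). Lemma 3.3 now yields $\bar\rho-2^{d/2}\eta\le\tau$, and $\eta$ is arbitrary. $\square$

**PROOF OF THEOREM 3.3.** The preceding theorems give $\kappa_1=\kappa_2=1$ and $\kappa_d\le\gamma_d<2$. We prove the rest in five steps.

*Step 1. An example with three constraints.* Let $d\ge3$. For $x\in\mathbb R^d$, write $x^\circ=(x_2,x_3)$. Let $\theta_1,\theta_2,\theta_3$ be unit vectors of $\mathbb R^2$ at mutual angles $2\pi/3$. Define symmetric matrices $M_i$ by

$$\beta_i(x)=\tfrac12x'M_ix=2(\theta_i'x^\circ)^2-\|x^\circ\|^2-x_1\theta_i'x^\circ,$$

and put $\beta=\min_i\beta_i$. For small $\varepsilon>0$, take $H_i=(I_d+\varepsilon M_i)^{-1}$ in (3.1). Each $M_i$ has trace zero, so $\tau=d/2$.

We have $F(w)=\frac12\|w\|^2-\varepsilon\beta(w)+O(\varepsilon^2\|w\|^2)$. Since $\beta$ is locally Lipschitz and homogeneous, it follows that

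$$u(x)=\tfrac12\|x\|^2+\varepsilon\beta(x)+O(\varepsilon^2\|x\|^2).$$

Integration by parts turns (3.6) into $u(h)+E\{(\|Z\|^2-d-1)u(h+Z)\}$. Hence, for fixed $h$,

$$R(h)=d/2+\varepsilon E\{\beta(h)-\beta(h+Z)+Z'\nabla\beta(h+Z)\}+O(\varepsilon^2).$$

Take $h=(t,0,\dots,0)$. Then $\beta(h)=0$ and $\beta_i(h+Z)=-t\theta_i'Z^\circ+\beta_i(Z)$. The expression in braces therefore equals $\beta_i(Z)$, where $i$ is the index minimizing $\beta_i(h+Z)$.

As $t\to\infty$, this index is almost surely eventually the one maximizing $\theta_i'Z^\circ$. The angle between that $\theta_i$ and $Z^\circ$ is uniform on $[-\pi/3,\pi/3]$ and independent of $\|Z^\circ\|$. By dominated convergence, the coefficient of $\varepsilon$ tends to

$$2\cdot\frac3{2\pi}\int_{-\pi/3}^{\pi/3}\cos2\alpha\,d\alpha=\frac{3\sqrt3}{2\pi}>0 .$$

Fix a large $t$ and then a small $\varepsilon$. We get $\bar\rho>\tau$, and so $\bar\rho>\rho_*$ by Theorem 3.2.

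*Step 2. The upper bound in (3.2).* Let $f_d$ be the $\chi^2_d$ density. Under $\bar p$, the squared norm has density

$$\bar f_d(s)=\int_s^\infty t^{-1}f_d(t)\,dt=\frac{\Pr\{\chi^2_{d-2}>s\}}{d-2}.$$

By spherical symmetry, $2-\gamma_d=\int\min\{2f_d,\bar f_d\}$. Fix $\varepsilon\in(0,\frac12)$, and consider the $s$ satisfying

$$\varepsilon\le\frac{d-s}{(2d\log d)^{1/2}}\le1-\varepsilon .$$

Uniformly in this range, $d\bar f_d(s)\to1$. Stirling's formula gives

$$f_d(s)=(4\pi d)^{-1/2}\exp\{-(s-d)^2/(4d)+o(1)\},$$

so $df_d(s)\to\infty$, again uniformly. Hence $2-\gamma_d\ge(1-2\varepsilon+o(1))(2\log d/d)^{1/2}$.

*Step 3. A function for which the plug-in risk is nearly $d$.* We first construct a function $u$ whose conjugate need not be a finite maximum of quadratic forms. It will be approximated in Step 5.

From now on $d$ is large, and $c$ and the constants in $O(\cdot)$ are absolute. We take $Z\sim N(0,\Sigma)$ with $\Sigma=\operatorname{diag}(1/d,1,\dots,1)$. Replacing $F$ by $F(\Sigma^{-1/2}\cdot)$ converts this problem into an equivalent one with identity covariance.

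Put $m=d-1$. Write $x=(x_0,x_1)\in\mathbb R\times\mathbb R^m$ and $a(x)=(x_0^2,\|x_1\|^2)$. Let $U$ be uniform on $[1-d^{-1/2},1+d^{-1/2}]$, and define

$$G(a)=E\max\{a_0,Ua_1\}+(a_0+a_1)/d\quad(a\in\mathbb R^2),\qquad u(x)=\tfrac12G(a(x)).$$

The function $G$ is sublinear. Off the origin, its gradient lies in $[1/d,1+1/d]^2$ and is constant along rays. On the unit circle the gradient is Lipschitz with constant $O(d^{1/2})$. Consequently, for $a\ne0$, the quantity $D_G(b,a)=G(b)-b'\nabla G(a)$ satisfies

$$D_G(b,a)\le c\min\Big\{\|b-a\|,\ \frac{d^{1/2}\|b-a\|^2}{\max(\|a\|,\|b\|)}\Big\}.\tag{3.9}$$

Indeed, it vanishes for $b=0$ and is otherwise at most $(b-a)'[\nabla G(b)-\nabla G(a)]$.

The function $u$ is even, strongly convex, continuously differentiable and homogeneous of degree two. It satisfies $\frac12\|x\|^2\le2u(x)\le(1+1/d)\|x\|^2$. Let $F$ be its conjugate, and define $L$ and $R$ as before.

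Take any $\hat a\ne0$, and put $\alpha=\nabla G(\hat a)$ and $w=(\alpha_0y_0,\alpha_1y_1)$. Since $2u(x)\ge\alpha'a(x)$ for all $x$, we have $2F(w)\le\alpha'a(y)$. Therefore

$$2L(h,w)\le\alpha'a(y-h)+D_G(a(h),\hat a).\tag{3.10}$$

If $\hat a=a(y)$, then $w=\nabla u(y)$ and equality holds.

Let $h^*=(\sigma,0)$, where $\sigma^2=m-(2m\log m)^{1/2}-2d^{1/2}$. For $Y=h^*+Z$, consider the independent events

$$\|Z_1\|^2\ge m-(2m\log m)^{1/2},\qquad Y_0^2\le\sigma^2+d^{1/2}.$$

The first fails with probability at most $m^{-1/2}$, by the bound $\Pr\{\chi_m^2\le m-2(mt)^{1/2}\}\le e^{-t}$ of Laurent and Massart (2000). The integral of $\|Z_1\|^2$ over it is therefore at least $m-m^{1/2}$. The second fails with probability $O(1/d)$, by Chebyshev's inequality.

When both occur, $Y_0^2\le(1-d^{-1/2})\|Y_1\|^2$, so $\nabla G(a(Y))=(1/d,1+1/d)$. Equality in (3.10) then gives $2L(h^*,\nabla u(Y))\ge\|Z_1\|^2+\sigma^2$. Thus

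$$2R(h^*)\ge2d-(2d\log d)^{1/2}-O(d^{1/2}).\tag{3.11}$$

*Step 4. A rule with maximal risk nearly $d/2$.* We remove the bias of $\|Y_1\|^2$, in the manner of Mallows (1973). Let

$$\hat a(y)=a(y)-(0,m)\ \text{ if }\|y\|\le d,\qquad \hat a(y)=a(y)\ \text{ otherwise}.$$

Put $\delta(y)=(\alpha_0y_0,\alpha_1y_1)$ with $\alpha=\nabla G(\hat a(y))$. This is defined almost everywhere, and $\delta(y)=\nabla u(y)$ for $\|y\|>d$.

The error $\xi=a(Y)-(0,m)-a(h)$ satisfies $E\|\xi\|^2\le c(d+\|h\|^2)$. By (3.9),

$$D_G(a(h),\hat a(Y))\le c\min\Big\{\|\xi\|,\ \frac{d^{1/2}\|\xi\|^2}{\|h\|^2}\Big\}+c\,d^{1/2}\frac{\|\xi\|^2+d^2}{\max(\|h\|^2,d^2)},$$

where the two terms cover the cases $\|Y\|\le d$ and $\|Y\|>d$. Both have expectation $O(d^{1/2})$. For the first term, use the first entry of the minimum when $\|h\|^2\le d$ and the second entry otherwise. Now (3.10) gives

$$2\sup_hR(h,\delta)\le d+O(d^{1/2}).\tag{3.12}$$

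*Step 5. Passage to finitely many constraints.* Let $\Omega=\{y:2u(y)=1\}$. On $\Omega$, the norms of $y$ and $\nabla u(y)$ are bounded by absolute constants, $\|a(y)\|$ is bounded away from zero, and $y'\nabla u(y)=1$.

Let $y\in\Omega$, and let $\eta$ be orthogonal to $\nabla u(y)$. Then $a(y+\eta)=a(y)+b+a(\eta)$, where $b=2(y_0\eta_0,y_1'\eta_1)$ is orthogonal to $\nabla G(a(y))$. Sublinearity and (3.9) give

$$2u(y+\eta)\le1+(1+1/d)\|\eta\|^2+cd^{1/2}[(y_0\eta_0)^2+(y_1'\eta_1)^2].$$

Decompose any $x$ as $ty+\eta$, with $t=x'\nabla u(y)$. Using the same $c$, define a symmetric matrix $A(y)$ by

$$x'A(y)x=t^2+(1+2/d)\|\eta\|^2+cd^{1/2}[(y_0\eta_0)^2+(y_1'\eta_1)^2].$$

Since $u$ is even and homogeneous, $x'A(y)x\ge2u(x)$, with equality exactly on the line through $y$. By conjugation,

$$w'A(y)^{-1}w\le2F(w),\quad\text{with equality exactly on the line through }\nabla u(y).\tag{3.13}$$

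(Equality at $w$ forces $x'A(y)x=2u(x)$ at $x=A(y)^{-1}w$, and $A(y)y=\nabla u(y)$.) The map $A$ is continuous and even. The map $x\mapsto\eta$ differs from the identity by a matrix of rank one and bounded norm, so

$$\operatorname{tr}A(y)\le d+O(d^{1/2}).\tag{3.14}$$

Now fix $d$. Let $y^1,y^2,\dots$ be dense in $\Omega$, and put $H_i=A(y^i)^{-1}$. Attach the subscript $N$ to the objects defined by $H_1,\dots,H_N$.

The map $\nabla u$ is a bijection of $\mathbb R^d$, so (3.13) shows that $F_N$ increases to $F$. By Dini's theorem the convergence is uniform on the unit sphere. The same then holds for $u_N\to u$, and for $\nabla u_N\to\nabla u$ [Rockafellar (1970), Theorem 25.7]. Let $\delta_N(y)=\delta(y)$ for $\|y\|\le d$, and $\delta_N(y)=\nabla u_N(y)$ otherwise. By homogeneity,

$$R_N(h)\to R(h),\qquad R_N(h,\delta_N)\to R(h,\delta),\tag{3.15}$$

uniformly for bounded $h$.

To control large $h$, let $\|h_N\|\to\infty$ and put $t_N=(2u(h_N))^{1/2}$. Passing to a subsequence, suppose that $h_N/t_N\to e\in\Omega$. The contribution of the event $\|Y\|\le d$ to $R_N(h_N,\delta_N)$ tends to zero.

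For fixed $Z$, the points $w_N=\nabla u_N(h_N+Z)/t_N$ converge to $\nabla u(e)$. If $i_N$ attains the maximum in $F_N(w_N)$, then (3.13) shows that the only possible limit points of $y^{i_N}$ are $\pm e$. Hence the matrices $H_N(h_N+Z)$ of Lemma 3.1 converge to $A(e)^{-1}$. Their inverses are uniformly bounded, so (3.3) and Fatou's lemma give

$$\limsup_N2R_N(h_N,\delta_N)\le E\{Z'A(e)Z\}\le\operatorname{tr}A(e).$$

Together with (3.12), (3.14) and (3.15), this shows that

$$\limsup_N\ 2\sup_hR_N(h,\delta_N)\le d+O(d^{1/2}).$$

By (3.11), (3.15) and Proposition 2.1, for large $N$ we obtain a program (3.1) with

$$\frac{\bar\rho}{\rho_*}\ge\frac{2d-(2d\log d)^{1/2}-O(d^{1/2})}{d+O(d^{1/2})}=2-\Big(\frac{2\log d}d\Big)^{1/2}-O(d^{-1/2}).$$

With Step 2, this proves (3.2). $\square$

## 4. Discussion and examples

Nonnormality of the limit does not by itself cost minimaxity. Theorem 3.2(i) allows any failure of strict complementarity. In particular it covers the two examples of Shapiro (1989), Section 4, whenever they satisfy our assumptions. In both, $\nabla\varphi(v_0)=0$, so Assumption B.2 gives $\Lambda_0=\{0\}$ and $d=k-|I|$.

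For maximum likelihood, $\Psi=\nabla^2\varphi(v_0)$, and hence $\bar\rho=\rho_*=(k-|I|)/2$. For robust regression, $\Psi=s\nabla^2\varphi(v_0)$ with a scalar $s$ determined by the score function and the error distribution. Then $\bar\rho=\rho_*=s(k-|I|)/2$. Neither value depends on the inequality constraints.

If $\nabla\varphi(v_0)\ne0$, then $d\le k-1$. Hence, under Assumptions A–D, the sample solution is locally asymptotically minimax in every program with at most three variables. The example of Step 1 with $d=3$ has four variables, the least possible number. It is convex, has Gaussian data and satisfies Slater's condition, and its critical cone is a linear space. The regularity it lacks is linear independence of the gradients of its curved constraints.

Formula (3.10) explains the factor 2. The function of Step 3 offers a choice between two directions of improvement, one measured accurately and the other involving $d-1$ noisy coordinates. At $h^*$ the second is worthless, yet its apparent value is about $d/2$, slightly more than the true value of the first. The plug-in rule chooses the second. It loses about $d/2$ by fitting noise and nearly as much again by giving up the first. Theorem 3.1 shows that no arrangement of multipliers can produce a ratio larger than 2.

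We have not determined $\kappa_d$ for any fixed $d\ge3$. Nor do we know whether $\rho_*=\tau$ in every program satisfying Assumptions A–D. By Theorem 3.2, this equality does hold whenever $\bar v_n$ is locally asymptotically minimax.
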